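# Almost Exact Convex Representations of Minimal Partition Problems in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the global minimization of the multi-label segmentation (Potts) energy on a square or cubic image, with arbitrary non-negative data terms that are constant on each pixel. For a fixed number of labels and a fixed $\varepsilon>0$, we construct a linear program with a bounded number of variables per pixel. It can be solved in linear time, and it yields a partition whose energy is at most $1+\varepsilon$ times the minimum. The result holds for the nearest-neighbour model, with a constant polynomial in the number of labels, and for the Euclidean perimeter, with a non-explicit constant. In contrast, the worst-case gap of the paired calibration relaxation in the plane, over all numbers of labels, is exactly $2$. We also give a polynomial-time approximation scheme for the discrete piecewise smooth Mumford-Shah functional in the plane, uniformly in its parameters. The constants are large and the results are theoretical.

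**Keywords** Convex relaxation · Minimal partitions · Potts model · Mumford-Shah functional · Total variation · Approximation schemes

## 1 Introduction

Convex imaging models can be minimized globally, but the natural models for segmentation are not convex. The usual compromise is to minimize a convex relaxation. Chambolle and Pock [11, Sect. 6.3.4] apply their primal-dual algorithm to the paired calibration relaxation [10] of the minimal partition problem and observe nearly binary solutions. They also note that NP-hardness makes an exact convex representation unlikely, unless the number of variables grows drastically.

The known guarantees are far from these observations. Expansion moves [7], the rounding of Kleinberg and Tardos [15] and its continuous version [17] all reach twice the minimal energy. For the piecewise smooth Mumford-Shah model [22], the convex lifting used in [23] is not exact [8], and we know of no earlier polynomial-time algorithm whose approximation factor is independent of the parameters.

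We show that on images the factor $2$ can be replaced by $1+\varepsilon$. In Sect. 3 we construct a convex representation with this accuracy in dimensions two and three. For a fixed accuracy and number of labels, its size is proportional to the number of pixels. The error is relative to the minimal energy and uniform over all non-negative data terms.

The construction cuts the image recursively, as in geometric approximation schemes [3, 21], and records a simplified labeling on each cut. In three dimensions the interfaces meet a cut along curves, and a direct enumeration of these curves is too expensive. We simplify them by applying the TV-$L^1$ model at successive scales. This bounds their curvature, and the errors made at all scales form a telescoping sum.

In Sect. 4 we compare with existing methods and show that the factor $2$ cannot be improved for the paired calibration relaxation. Section 5 gives a polynomial-time approximation scheme for the discrete Mumford-Shah functional in the plane. Section 6 treats unknown mean values, stereo and motion, and Sect. 7 lists open questions.

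## 2 The General Problem

Let $d\in\{2,3\}$. The domain $\Omega=(0,N)^d$ consists of $n=N^d$ unit cubes, called pixels. A *labeling* is a map $v$ into $\{1,\dots,k\}$, $k\ge2$, whose level sets have finite perimeter. Its total interface in a set $A$ is

$$P(v;A)=\frac12\sum_{l=1}^k \mathrm{Per}(\{v=l\};A).$$

Given functions $f_l\ge0$ which are constant on each pixel, we minimize

$$E(v)=P(v;\Omega)+\sum_{l=1}^k\int_{\{v=l\}}f_l\,dx. \tag{1}$$

In the *continuous model* all labelings are allowed. In the *discrete model* they must be constant on each pixel, which gives the Potts model with $4$ or $6$ neighbours.

We identify a discrete labeling with its indicator vector in $\{0,1\}^{nk}$. The convex envelope $\bar J(u)$ of the discrete perimeter is the least mean value of $P(v;\Omega)$ over all ways of writing $u$ as a convex combination of such vectors.

For a set $F$ in a hyperplane, $D_F(v,w)$ denotes the $(d-1)$-dimensional measure of $F\cap\{v\ne w\}$, where traces are taken when necessary. It satisfies the triangle inequality. The letters $C$ and $c$ denote positive absolute constants.

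We use the following standard facts [2, 18].

- If labelings $v,w$ of adjacent boxes are glued along $F$, the interface created on $F$ has measure $D_F(v,w)$.
- The slices $v^{i,s}$ of $v$ on $\{x_i=s\}$ satisfy $\int_0^N P(v^{i,s})\,ds\le P(v;\Omega)$. For almost every $s'<s$, the distance $D$ between $v^{i,s'}$ and either trace of $v$ on $\{x_i=s\}$ is at most $P(v;\Omega\cap\{s'<x_i\le s\})$.
- If $A$ fills at most half of an interval or square $\Gamma$, its perimeter in the whole space satisfies $\mathrm{Per}(A)\le C\,\mathrm{Per}(A;\Gamma)$. In a square we also have $|A|\le C\,\mathrm{Per}(A;\Gamma)^2$.
- Intersecting a set of finite measure with a convex set does not increase its perimeter.

## 3 The Algorithm

Fix a power of two $\eta\le1/8$ and define the scales $L_j=2^j/\eta$, $j\ge0$.

### 3.1 Simplifying the Slices

Let $m=d-1$. A *$j$-cell* is a cube of the grid $L_j\mathbb Z^m$. Given a finite set $\mathcal D_j$ of labelings of $(0,L_j)^m$, we call a map on $\mathbb R^m$ *$j$-simple* if on every $j$-cell it is a translate of an element of $\mathcal D_j$. For a labeling $v$ of $\Gamma=(0,N)^m$, put

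$$e_j(v)=\min\{D_\Gamma(v,w): w\text{ is $j$-simple}\}.$$

**Lemma 1** *Let $m\in\{1,2\}$. There are explicit sets $\mathcal D_j$ of polygonal labelings, depending only on $m,j,k,\eta$, such that*

$$\log\#\mathcal D_j\le C\eta^{-5}\big(\log k+(j+1)^{3/4}\big) \tag{2}$$

*and, for every $N$ and every labeling $v$ of $\Gamma$,*

$$\sum_{j\ge0}\frac{e_j(v)}{L_j}\le C\eta\,P(v;\Gamma). \tag{3}$$

*Proof* Let $l_0$ be a label of largest measure. For $l\ne l_0$, consider $A_l=\{v=l\}$ as a subset of $\mathbb R^m$. Then

$$\sum_{l\ne l_0}\mathrm{Per}(A_l)\le C\,P(v;\Gamma). \tag{4}$$

*Step 1: smoothing.* Put $A_l^{-1}=A_l$ and, for $j\ge0$, let $A_l^j$ solve the geometric TV-$L^1$ problem [12]

$$\min_A\ \mathrm{Per}(A)+2^{-j}|A\,\Delta\, A_l^{j-1}|. \tag{5}$$

Competitors can be intersected with $\Gamma$, so a minimizer contained in $\Gamma$ exists. Comparing it with $A_l^{j-1}$ gives

$$|A_l^j\,\Delta\, A_l^{j-1}|\le 2^j\big(\mathrm{Per}(A_l^{j-1})-\mathrm{Per}(A_l^j)\big).$$

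In particular the perimeters do not increase. Since $\sum_{j\ge i}1/L_j=2\eta\,2^{-i}$, we obtain

$$\sum_{j\ge0}\frac{|A_l^j\,\Delta\, A_l|}{L_j}\le 2\eta\sum_{i\ge0}2^{-i}|A_l^i\,\Delta\, A_l^{i-1}|\le2\eta\,\mathrm{Per}(A_l). \tag{6}$$

*Step 2: polygons.* Fix $j$ and $l$, and divide all lengths by $2^j$. The cells now have side $1/\eta$. By (5) and the triangle inequality, the rescaled set $A=A_l^j$ satisfies

$$\mathrm{Per}(A)\le\mathrm{Per}(A')+|A\,\Delta\, A'|\quad\text{for all }A'. \tag{7}$$

For a cell $Q$, let $3Q$ be the concentric cube with three times its side. Taking $A'=A\setminus3Q$ shows that $\mathrm{Per}(A;3Q)\le C\eta^{-2}$.

Suppose $m=2$. Up to a null set, a planar set satisfying (7) has $C^1$ boundary and fills an area at least $c$ of the unit disc around each boundary point [18, Theorems 21.8, 21.11 and 28.1]. It follows that

$$|A\cap Q|>0\quad\Longrightarrow\quad|A\cap3Q|\ge c. \tag{8}$$

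Where the boundary is the graph of a function $\phi$, the first variation of (7) shows that $\phi'/\sqrt{1+\phi'^2}$ is $1$-Lipschitz. Thus $\partial A$ consists of finitely many closed curves of curvature at most $1$, each of length at least $2\pi$.

Let $h=1/\lceil(j+1)^{4/3}\rceil$. Divide each curve into arcs of length between $\sqrt h$ and $2\sqrt h$. Move the division points to nearest points of $h\mathbb Z^2$, and join consecutive points by segments. Let $\tilde A$ be the set enclosed an odd number of times by the resulting closed polygons.

An arc, its segment and the displacements of its endpoints form a closed loop. Modulo two, the sum of these loops is the boundary of $A\,\Delta\,\tilde A$, so this set lies in the union of their convex hulls. By the curvature bound, each loop stays within $Ch$ of the chord of its arc, and its convex hull has area at most $Ch^{3/2}$. Hence

$$|A\,\Delta\,\tilde A|\le Ch\,\mathrm{Per}(A). \tag{9}$$

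If a segment meets $Q$, its endpoints and its arc lie in $3Q$. There are therefore at most $C\eta^{-2}h^{-1/2}$ such segments. They determine $\tilde A\cap Q$ up to taking the complement in $Q$. So $\tilde A\cap Q$ is a translate of a member of a fixed list, whose size has logarithm at most

$$C\eta^{-2}h^{-1/2}\log\frac1{\eta h}\le C\eta^{-3}(j+1)^{3/4}. \tag{10}$$

If $m=1$, then $A$ is a finite union of intervals. Each has length at least $2$ by (7), which gives (8). Moving the endpoints to $h\mathbb Z$ gives (9) and (10).

We return to the original scale and denote the new set by $\tilde A_l^j$. From (9),

$$\sum_{j\ge0}\frac{|\tilde A_l^j\,\Delta\, A_l^j|}{L_j}\le C\eta\sum_{j\ge0}\frac{\mathrm{Per}(A_l)}{(j+1)^{4/3}}\le C\eta\,\mathrm{Per}(A_l). \tag{11}$$

*Step 3: labels.* Call $l\ne l_0$ *present* in a $j$-cell $Q$ if $|A_l^j\cap Q|>0$. Call $Q$ *crowded* if more than $2\cdot3^m\eta^{-m}/c$ labels are present, with $c$ as in (8).

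In a crowded cell, $\sum_l|A_l^j\cap3Q|\ge2|3Q|$. The sets $A_l$ are disjoint, so $\sum_l|(A_l^j\,\Delta\, A_l)\cap3Q|\ge|3Q|$. The cubes $3Q$ overlap $3^m$ times. Consequently the crowded cells have total measure at most $\sum_l|A_l^j\,\Delta\, A_l|$.

Put $w=l_0$ on the crowded cells. In any other cell, let $w(x)$ be the smallest present label $l$ with $x\in\tilde A_l^j$, or $l_0$ if there is none. On each cell, $w$ is described by $C\eta^{-2}$ labels and as many members of the list in (10). These descriptions define $\mathcal D_j$ and give (2).

Outside the crowded cells and the sets $A_l\,\Delta\, A_l^j$ and $A_l^j\,\Delta\,\tilde A_l^j$, we have $w=v$ almost everywhere in $\Gamma$. Now (3) follows from (4), (6) and (11). □

### 3.2 The Convex Representation

Let $j_*$ be the first index with $L_{j_*}\ge N$. Let $\delta_j$ be the largest power of two not exceeding $\max\{1,2^j/(j+1)^2\}$. Then $\delta_j$ divides both $\delta_{j+1}$ and $L_j$, and

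$$\sum_{j\ge0}\delta_j/L_j\le4\eta. \tag{12}$$

For $0\le j\le j_*$, a *$j$-box* is an open box $B\subset\Omega$ whose sides have length at most $L_j$ and endpoints in $\delta_j\mathbb Z\cup\{N\}$. We write $\partial'B=\partial B\cap\Omega$.

A *state* of level $j$ is a pair $(B,w)$, where $B$ is a $j$-box and $w$ is, on each face of $\partial'B$, the restriction of a $j$-simple map. States of different levels are regarded as distinct. The *root* is the state of level $j_*$ with $B=\Omega$.

There are two kinds of *rules*.

**Splitting rules** apply to a state $(B,w)$ of level $j+1$. Choose $\tau\in\delta_j\mathbb Z$ modulo $L_j$. The hyperplanes $x_i\in\tau+L_j\mathbb Z$, $1\le i\le d$, cut $B$ into at most $3^d$ boxes $B_a$. Choose a state $(B_a,w_a)$ of level $j$ for each of them. These states are the *children* of the rule, and its cost is

$$\sum_aD_{\partial'B\cap\partial B_a}(w,w_a)+\sum_{a<b}D_{\partial B_a\cap\partial B_b}(w_a,w_b). \tag{13}$$

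**Terminal rules** apply to a state $(B,w)$ of level $0$ and have no children. Such a rule selects a labeling $v$ of $B$ from a finite list, at the cost

$$P(v;B)+D_{\partial'B}(v,w). \tag{14}$$

In the discrete model the list contains all pixelwise constant labelings. In the continuous model we use the list given by the next lemma.

**Lemma 2** *Each state $(B,w)$ of level $0$ has a finite list of labelings, independent of $f$, on which the sum of (14) and the data term on $B$ attains at most $1+\eta$ times its infimum, for every $f\ge0$.*

*Proof* Let $\Phi(v)$ be the vector formed by (14) and the volumes of all labels in all pixels of $B$. Its components $\Phi_r$ are non-negative and lower semicontinuous in $L^1$. For (14), this follows by extending $v$ by $w$ into a thin prism over each face of $\partial'B$.

For a labeling $v'$, consider the set of all $v$ such that, for every $r$, either $\Phi_r(v')=0$ or $\Phi_r(v')<(1+\eta)\Phi_r(v)$. This set is an open neighbourhood of $v'$. The labelings for which (14) is at most $2dL_0^d$ form a compact set, so finitely many of these neighbourhoods cover it. We list the corresponding $v'$ together with all pixelwise constant labelings.

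A labeling in the compact set is matched within the factor $1+\eta$ by a listed $v'$. Any other labeling is beaten by choosing a cheapest label in each pixel. □

Up to translation, the number of states of level $0$ is bounded in terms of $k$ and $\eta$. Hence the lists can be fixed independently of $N$.

For a rule $R$, let $\gamma_R$ be its cost. If $R$ is terminal, let $U_R\in\mathbb R^{nk}$ record the volume it gives to each label in each pixel of its box. For a splitting rule put $U_R=0$.

Let $Z$ be the set of vectors $z=(z_R)\ge0$ such that, for every state $S$,

$$\sum_{R\text{ applies to }S}z_R-\sum_{S\text{ is a child of }R}z_R=\begin{cases}1&\text{if $S$ is the root,}\\0&\text{otherwise.}\end{cases} \tag{15}$$

With $Uz=\sum_Rz_RU_R$, the convex representation of (1) is

$$\min_{z\in Z}\ \langle\gamma,z\rangle+\langle f,Uz\rangle. \tag{16}$$

The objects $Z$, $\gamma$ and $U$ do not depend on the data. Dualizing (15) gives a saddle-point problem of the type studied in [11]. One can also solve (16) exactly, as follows.

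---

**Algorithm 1**

- For $j=0,\dots,j_*$ and each state $S$ of level $j$, compute
$$V(S)=\min_{R\text{ applies to }S}\Big(\gamma_R+\langle f,U_R\rangle+\sum_{S'\text{ child of }R}V(S')\Big).$$
- Starting from the root, apply a minimizing rule to every state reached.
- Return the labeling assembled from the terminal rules.

---

### 3.3 Analysis of the Algorithm

**Theorem 1** *Let $d\in\{2,3\}$, $k\ge2$ and $\varepsilon\in(0,1/2]$. Let $\eta$ be the largest power of two below $c_0\varepsilon$, for a sufficiently small absolute constant $c_0$. In either model there is a constant $C_{k,\varepsilon}$ such that, for all $N$ and all pixelwise constant $f\ge0$:*

(a) *The program (16) has at most $C_{k,\varepsilon}\,n$ variables and non-zero constraint coefficients. Algorithm 1 solves it in at most $C_{k,\varepsilon}\,n$ arithmetic operations.*

(b) *The labeling $v$ returned by the algorithm satisfies*
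$$E(v)\le\min_{z\in Z}\big(\langle\gamma,z\rangle+\langle f,Uz\rangle\big)\le(1+\varepsilon)\min E.$$

(c) *In the discrete model one can take $C_{k,\varepsilon}\le k^{C/\varepsilon^{20}}$, and the convex function $J_\varepsilon(u)=\min\{\langle\gamma,z\rangle:z\in Z,\ Uz=u\}$ satisfies*
$$\bar J\le J_\varepsilon\le(1+\varepsilon)\bar J.$$

*Remark 1* In the continuous model, the lists of Lemma 2 are tables built into the algorithm, and the output refers to their entries. They depend only on $d$, $k$ and $\varepsilon$, but our proof does not bound their size. The discrete construction is fully explicit.

*Proof* A *derivation* from a state applies one rule to it, then one rule to each child, and so on. Its cost is the sum of the $\gamma_R$ of its rules.

We first check that the algorithm solves (16). Multiply the inequality

$$\gamma_R+\langle f,U_R\rangle\ge V(S)-\sum_{S'\text{ child of }R}V(S')$$

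by $z_R$ and sum over all rules. By (15), the objective is at least $V(\text{root})$. Equality holds for the indicator vector of the derivation selected by the algorithm.

Next, a derivation from $(B,w)$ assembles a labeling $v$ of $B$ with

$$P(v;B)+D_{\partial'B}(v,w)\le\text{cost of the derivation}. \tag{17}$$

At level $0$ this is (14). For a splitting rule, let $v_a$ be the labelings of the children. On a common face of two children we have $D(v_a,v_b)\le D(v_a,w_a)+D(w_a,w_b)+D(w_b,v_b)$. On an outer face we have $D(v_a,w)\le D(v_a,w_a)+D(w_a,w)$. Summing over the faces proves (17) by induction, and with it the first inequality of (b).

Now let $v$ be any labeling of the model, and allow its restrictions as terminal rules for the moment. We claim that some derivation from the root assembles $v$ at a cost of at most

$$(1+C\eta)\,P(v;\Omega). \tag{18}$$

For $0\le j<j_*$, draw $t_j$ uniformly in $(0,L_j)$ and put $\tau_j=\delta_j\lceil t_j/\delta_j\rceil$. Split all boxes of level $j+1$ with the offset $\tau_j$.

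Consider a cutting hyperplane $H=\{x_i=s\}$ with $0<s<N$. Let $j$ be the largest index with $s\in\tau_j+L_j\mathbb Z$, and put $s'=s-\tau_j+t_j$. Since $s$ is a positive multiple of $\delta_j$, almost surely $0\le s-\delta_j<s'<s$. For each $r\le j$, choose an $r$-simple map $w_r$ nearest to the slice $v^{i,s'}$. Give the labeling $w_r$ to every face of a box of level $r$ that lies in $H$.

Adjacent children then agree on their common faces. On each side of $H$, the mismatch terms in (13) and (14) add up to

$$\sum_{r<j}D_{H\cap\Omega}(w_{r+1},w_r)+D_{H\cap\Omega}(w_0,v)\le2\sum_{r\le j}e_r(v^{i,s'})+P(v;\Omega\cap\{s'<x_i<s'+\delta_j\}).$$

The points $s'$ belong to $t_j+L_j\mathbb Z$. The expected sum of all mismatch terms is therefore at most

$$\begin{aligned}&\sum_{i=1}^d\sum_{j}\frac2{L_j}\int_0^N\Big(2\sum_{r\le j}e_r(v^{i,s'})+P(v;\Omega\cap\{s'<x_i<s'+\delta_j\})\Big)ds'\\&\qquad\le\sum_{i=1}^d\Big(8\int_0^N\sum_r\frac{e_r(v^{i,s'})}{L_r}\,ds'+2P(v;\Omega)\sum_j\frac{\delta_j}{L_j}\Big).\end{aligned}$$

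By (3), (12) and the slicing inequality, this is at most $C\eta P(v;\Omega)$. The terms $P(v;B)$ of the terminal rules add up to at most $P(v;\Omega)$. This proves (18).

Apply (18) to a minimizer of $E$. In the continuous model, replace each terminal labeling by a listed one, which loses a factor $1+\eta$ by Lemma 2. For small $c_0$ we obtain (b).

We turn to the size of the program. The number of $j$-boxes is at most

$$(4NL_j/\delta_j^2)^d\le n\,2^{-jd}\big(16(j+1)^4/\eta\big)^d.$$

Each face meets at most $2^{d-1}$ cells, so each box has at most $(\#\mathcal D_j)^{24}$ states. A splitting rule involves one offset and at most $28$ states. Its cost is a sum of lengths or polygon areas, computable in time polynomial in the length of its description. By (2), the splitting rules contribute a total size and work of at most

$$n\sum_{j\ge0}2^{-j}\exp\Big(C\eta^{-5}\big(\log k+(j+1)^{3/4}\big)\Big)\le n\,k^{C\eta^{-20}}. \tag{19}$$

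Each state of level $0$ has a bounded number of terminal rules, at most $k^{\eta^{-d}}$ in the discrete model. This gives (a) and the constant in (c).

Finally, $J_\varepsilon$ is convex, and by (18) it is at most $(1+\varepsilon)P(v;\Omega)$ at each discrete labeling $v$. Hence $J_\varepsilon\le(1+\varepsilon)\bar J$. Conversely, given $z\in Z$, draw a derivation by choosing a rule at each state reached with probability proportional to $z_R$. By (15) and induction from the root, the rule $R$ is used with probability $z_R$. The resulting labeling has mean $Uz$, and by (17) its mean perimeter is at most $\langle\gamma,z\rangle$. Thus $\bar J\le J_\varepsilon$. □

*Remark 2* The series (19) converges because the exponent $3/4$ in (2) is less than $1$. Without the curvature bound, describing a curve to accuracy $h$ takes about $1/h$ steps rather than $h^{-1/2}$. Since the accuracies must be summable over $j$, that count would make the series diverge.

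## 4 Connections to Existing Algorithms

### 4.1 The Paired Calibration Relaxation

The relaxation of [10], used in [11], minimizes

$$E_2(u)=\int_\Omega\Psi(Du)+\sum_l\int_\Omega u_lf_l\,dx,\qquad\Psi(p)=\sup\{\langle p,q\rangle:|q_l-q_{l'}|\le1\text{ for all }l,l'\},$$

over maps $u$ of bounded variation with values in the unit simplex. It is known not to be exact in general [10]; see also [9] on the existence of calibrations. Lellmann, Lenzen and Schnörr [17] proved that $\min E\le2\min E_2$ for bounded $f\ge0$. The next result places the forbidden-label example of [15] on the pixel grid.

**Theorem 2** *In the continuous model with $d=2$, for every $\rho<2$ there are $N$, $k$ and $f$ such that $\min E>\rho\min E_2$. The worst-case gap over all numbers of labels is thus exactly $2$.*

*Proof* Let $N$ be large and $r=\lfloor\sqrt N\rfloor$. Let $Q_1,\dots,Q_k$ be the $k=(N-2r)^2$ pixels at distance at least $r$ from $\partial\Omega$. Put $f_l=F$ on $Q_l$ and $f_l=0$ elsewhere.

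On $Q_l$, let $u$ be uniform on the labels other than $l$. On the remaining pixels, give $u$ its value on $Q_1$. The data term vanishes, and each jump of $u$ moves the mass $1/(k-1)$ from one label to another. Hence

$$\min E_2\le\frac{2N^2}{k-1}=2+o(1).$$

Consider a labeling $v$ with zero data term and $P(v;\Omega)\le4$. If no label filled more than half of $\Omega$, the relative isoperimetric inequality would give $N^2\le C$. So some label $l$ does. Its complement $A$ contains $Q_l$ and satisfies $\mathrm{Per}(A;\Omega)\le P(v;\Omega)$ and $|A|\le C$.

Among the squares $Q$ concentric with $Q_l$ and of half-side between $1$ and $r$, one has a boundary that meets $A$ in length at most $C/r$. Since $Q_l$ is convex,

$$4=\mathrm{Per}(Q_l)\le\mathrm{Per}(A\cap Q)\le P(v;\Omega)+C/r.$$

By compactness and lower semicontinuity, $\lim_{F\to\infty}\min E\ge4-C/r$. It remains to take $N$ and then $F$ large. □

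### 4.2 Graph Algorithms

On general weighted graphs the factor $2$ of [7, 15] is optimal under the Unique Games Conjecture [19], so Theorem 1 has to use the geometry of the image. Planar multiway cut, in which each label is prescribed at a single vertex and there is no other data term, has an approximation scheme [5]. For the separation of coloured polygons in the plane by a shortest fence, a constant-factor approximation is given in [1].

### 4.3 Geometric Approximation Schemes

Cutting the image into independent tiles, as in Baker's method [4], causes an error proportional to the number of pixels. This can be much larger than the minimal energy.

Recursive dissections with simplified boundary information are due to Arora [3] and Mitchell [21], who used them for tours and networks. For $d=2$, Algorithm 1 is an adaptation of their idea. The data term causes no difficulty because we pay for mismatches on the cuts and never move an interface. For $d=3$ the unknowns are surfaces, and Lemma 1 is the new ingredient. The counting of sets with smooth boundaries is classical [13], as is the passage from a dynamic program to a linear program [20].

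## 5 The Mumford-Shah Functional

Let $d=2$, let $g$ be a real-valued image and let $\alpha,\lambda>0$. The discrete Mumford-Shah functional, or weak membrane [6, 22], is

$$M(u)=\sum_e\min\{|\nabla_eu|^2,\alpha\}+\lambda\|u-g\|^2. \tag{20}$$

Here pixels are points of $\mathbb Z^2$, and $\nabla_eu$ is the difference across an edge $e$ between nearest neighbours. We have $M(u)=\min_SM(u,S)$, where $S$ is a set of *broken* edges and

$$M(u,S)=\sum_{e\notin S}|\nabla_eu|^2+\alpha\,\#S+\lambda\|u-g\|^2.$$

A mismatch along a cut can no longer be paid for by its length, so we have to modify $u$ near the cuts. Fix $\varepsilon\in(0,1/2]$.

### 5.1 Localization

**Lemma 3** *To minimize (20) within a factor $1+C\varepsilon$, it suffices to do so on polynomially many rectangles whose sides have at most $8\varepsilon^{-2}\max\{1,\lambda^{-1/2}\}$ pixels.*

*Proof* Put $w=\lceil1/(\varepsilon\sqrt\lambda)\rceil$ and $L=\lceil1/\varepsilon\rceil w$. If $L\ge N$ there is nothing to prove.

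Otherwise, for $\tau\in\{0,\dots,L-1\}$, cover the line by the intervals $[\tau+aL,\tau+(a+1)L+w]$, $a\in\mathbb Z$. Take the trapezoidal partition of unity whose slopes on the overlaps are $\pm1/w$. Products give rectangles $T$ of the stated size and functions $\chi_T$ vanishing on their boundaries. Let $M_T$ be the functional on the part of the image in $T$.

A pixel lies in at most four rectangles. For random $\tau$, it lies in more than one with probability at most $4\varepsilon$. Restricting a minimizer of $M$ to the rectangles shows that, for some $\tau$,

$$\sum_T\min M_T\le(1+12\varepsilon)\min M.$$

Given images $u^T$, put $u=\sum_T\chi_Tu^T$. Across an edge $(i,i')$,

$$u_{i'}-u_i=\sum_T\chi_T(i')(u^T_{i'}-u^T_i)+\sum_T\big(\chi_T(i')-\chi_T(i)\big)(u_i^T-g_i).$$

The first sum is a convex combination, so its truncated square is at most $\sum_T\min\{|u^T_{i'}-u^T_i|^2,\alpha\}$. The square of the second sum is at most $4\varepsilon^2\lambda\sum_T|u_i^T-g_i|^2$. By convexity of the data term and Minkowski's inequality,

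$$M(u)\le(1+3\varepsilon)^2\sum_TM_T(u^T).$$

We try all $\tau$ and keep the best result. □

### 5.2 Simplifying the Traces

From now on the image is one of these rectangles. Let $N_1$ be the least power of two that bounds its sides. Let $\eta$ be the largest power of two not exceeding $\varepsilon^2/16$, so that

$$\eta N_1\le\max\{1,\lambda^{-1/2}\}. \tag{21}$$

For a shift $(a,b)\in\{0,\dots,N_1-1\}^2$, place the image in $\{1,\dots,N_1\}^2+(a,b)$. We consider the closed dyadic subsquares of $[0,2N_1]^2$, down to side $1$.

**Lemma 4** *For every $(u,S)$ there are a shift and a pair $(\tilde u,\tilde S)$ with $M(\tilde u,\tilde S)\le(1+C\varepsilon)M(u,S)$ and the following property. The pixels on each side of each dyadic square split into at most $C/\eta$ intervals, on each of which $\tilde u$ is affine or equal to $g$. Moreover, if $\nabla u=0$ outside $S$, then $\nabla\tilde u=0$ outside $\tilde S$.*

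*Proof* In this proof $\ell$ ranges over powers of two, and a prime on a function denotes a finite difference.

We need a standard multilevel estimate (cf. [24]). If each $\phi_\ell:\mathbb Z\to\mathbb R$ is finitely supported and affine between consecutive multiples of $\ell$, then

$$\Big\|\sum_\ell\phi_\ell'\Big\|^2\le C\sum_\ell\ell^{-2}\|\phi_\ell\|^2. \tag{22}$$

Indeed, the vector of values of $\phi_\ell$ on $\ell\mathbb Z$ has norm $\nu_\ell\le C\ell^{-1/2}\|\phi_\ell\|$. For $\ell\le\ell_1$, the centred second difference of $\phi_{\ell_1}$ is supported on $\ell_1\mathbb Z$ and has norm at most $4\nu_{\ell_1}/\ell_1$. Summation by parts gives

$$|\langle\phi_\ell',\phi_{\ell_1}'\rangle|\le\frac{4\nu_\ell\nu_{\ell_1}}{\ell_1}\le C\sqrt{\frac\ell{\ell_1}}\;\frac{\|\phi_\ell\|}\ell\,\frac{\|\phi_{\ell_1}\|}{\ell_1},$$

and (22) follows by summing a geometric series.

Draw $a$ and $b$ independently and uniformly. Let $L(y)$ be the largest power of two dividing $y$. For a given row of the image, at height $y$ after the shift, we have $L(y)\le N_1$ and

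$$\mathbb P\big(L(y)\ge t\big)\le1/t\qquad(t>0). \tag{23}$$

*Step 1: the smooth part.* For each row, let $s_y:\mathbb Z\to\mathbb R$ have the same differences as $u(\cdot,y)$ across unbroken edges, and zero differences elsewhere. Then $u(\cdot,y)-s_y$ is constant between broken edges.

Let $I_\ell$ be piecewise affine interpolation on $\ell\mathbb Z$. For $\ell\ge2$ put $h_{y,\ell}=I_{\ell/2}s_y-I_\ell s_y$. This function vanishes on $\ell\mathbb Z$, so $\|h_{y,\ell}\|\le\ell\|h'_{y,\ell}\|$. The functions $h'_{y,\ell}$ are the orthogonal Haar components of $s_y'$. Therefore

$$\sum_{y,\ell}\ell^{-2}\|h_{y,\ell}\|^2\le M(u,S). \tag{24}$$

Define $\psi=\sum_{\ell\ge2}\psi_\ell$, where

$$\psi_\ell(x,t)=\sum_{y:\ \eta L(y)\ge\ell}h_{y,\ell}(x)\,\big(1-|t-y|/\ell\big)_+ .$$

For fixed $\ell$ the summands have disjoint supports, and each hat function has squared norm at most $\ell$. A row occurs with probability at most $\eta/\ell$. This event depends only on $b$, while the function $h_{y,\ell}$ of that row depends only on $a$. By (24),

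$$\mathbb E\sum_\ell\ell^{-2}\|\psi_\ell\|^2\le\eta\,M(u,S).$$

Along every row and column, $\psi_\ell$ is affine between multiples of $\ell/2$, so (22) bounds $\|\nabla\psi\|^2$. Only the scales $2\le\ell\le\eta N_1$ occur. If there are any, (21) gives $\lambda\sum\ell^2\le2$, and the Cauchy-Schwarz inequality bounds $\lambda\|\psi\|^2$. Together,

$$\mathbb E\big(\|\nabla\psi\|^2+\lambda\|\psi\|^2\big)\le C\eta\,M(u,S).$$

Construct $\psi^*$ in the same way from the columns of $u$, and put $u^1=u-\psi-\psi^*$. Minkowski's inequality yields $\mathbb E\,M(u^1,S)\le(1+C\varepsilon)M(u,S)$.

Let $\sigma$ be a horizontal side of a dyadic square, of length $L$, in a row $y$ of the image. Then $L\le L(y)$. Three kinds of terms contribute to $\psi+\psi^*$ on $\sigma$.

- The terms of row $y$ add up to $s_y-I_{\ell_y}s_y$, where $\ell_y=\max\{1,\eta L(y)\}$.
- A term of scale $\ell$ from another row reaches $\sigma$ only if $\ell$ does not divide $y$. Then $\ell\ge2L$, and the term is affine on $\sigma$.
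- A term of scale $\ell$ from a column vanishes on $\sigma$ if $\ell$ divides $y$. Otherwise it is again affine on $\sigma$.

Thus on $\sigma$ the function $u^1$ is the sum of $u-s_y$, $I_{\ell_y}s_y$ and an affine function. It is piecewise affine, with breaks only at broken edges and at no more than $1/\eta$ further points. Vertical sides are treated in the same way.

*Step 2: the jumps.* The broken edges divide a row into *runs* of pixels. Call a run of row $y$ *short* if it lies between two broken edges and has at most $\eta L(y)$ pixels. Reset to $g$ every pixel $(x,y)$ of a short run for which $L(x)<L(y)$, and add its edges to $S$. Do the same for the columns, with the condition $L(y)<L(x)$. This defines $(\tilde u,\tilde S)$.

By (23), a run of $t$ pixels is short with probability at most $\eta/t$. The expected number of reset pixels is therefore at most $\eta\,\#S$. Each reset costs at most $4\alpha$, so the energy bound holds for some shift.

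The interior points of $\sigma$ satisfy $L(x)<L\le L(y)$. Among them, exactly those in short runs of row $y$ are reset. At most $1/\eta+4$ other runs meet $\sigma$, and between these runs $\tilde u=g$. Counting the two endpoints of $\sigma$ as separate intervals, we obtain at most $C/\eta$ intervals.

If $\nabla u=0$ outside $S$, then $\psi=\psi^*=0$, which gives the last assertion. □

### 5.3 Quantization and Dynamic Programming

We first estimate the minimum. Put

$$\beta=\sum_e\min\big\{\min(1,\lambda)|\nabla_eg|^2,\ \alpha\big\}.$$

Then

$$\beta/12\le\min M\le n^2\beta. \tag{25}$$

For the lower bound, use $|\nabla_eg|^2\le3(|\nabla_eu|^2+|u_i-g_i|^2+|u_{i'}-g_{i'}|^2)$ on each unbroken edge $e=(i,i')$.

For the upper bound, take $u=g$ if $\lambda\ge1$. If $\lambda<1$, break the edges with $\lambda|\nabla_eg|^2>\alpha$ and replace $g$ by its mean on each remaining component. The bound follows from the inequality

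$$\|\phi-\text{mean}(\phi)\|^2\le n^2\|\nabla\phi\|^2, \tag{26}$$

which holds on any connected graph with at most $n$ vertices.

We may assume $\beta>0$, since otherwise $g$ is a minimizer. Let $(u,S)$ be a minimizing pair. We choose a quantization step $q$, which is a power of two, according to the size of $\lambda$.

- Suppose $\lambda\ge\varepsilon^2/n^2$. Take $q$ within a factor $2$ of $\varepsilon\sqrt{\beta/(n(1+\lambda))}$. Apply Lemma 4 and round all values down to $q\mathbb Z$. Rounding increases $\sqrt M$ by at most $q\sqrt{(2+\lambda)n}\le C\varepsilon\sqrt{\min M}$.
- Suppose $\lambda<\varepsilon^2/n^2$. First replace $u$ by its mean on each component of the graph of unbroken edges. By (26), this loses at most a factor $(1+\varepsilon)^2$. Apply Lemma 4 and round down, with $q$ within a factor $2$ of $\varepsilon\sqrt{\beta/(n\lambda)}$. The gradient remains zero outside $\tilde S$, so rounding increases $\sqrt{M(\cdot,\tilde S)}$ by at most $q\sqrt{\lambda n}\le C\varepsilon\sqrt{\min M}$.

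In both cases we obtain an image $\hat u$ with values in $q\mathbb Z$ and $M(\hat u)\le(1+C\varepsilon)\min M$. By (25), $|\hat u_i-g_i|\le Cn\sqrt{\beta/\lambda}$. Each $\hat u_i$ thus belongs to a known list of at most $W=(Cn/\varepsilon)^3$ consecutive multiples of $q$.

Call the values on a dyadic side *admissible* if they belong to these lists and split into at most $C/\eta$ intervals, on each of which they are the rounding of an affine function or of $g$. On a given interval, the rounded affine functions correspond to faces of an arrangement of at most $n(W+1)$ lines in the plane of coefficients. They can be enumerated in polynomial time. Each side therefore has $(n/\varepsilon)^{O(1/\varepsilon^2)}$ admissible value sequences.

---

**Algorithm 2** For each rectangle of Lemma 3 and each shift $(a,b)$:

- Assign each term of (20) to one unit square containing its pixels.
- For each dyadic square, in order of increasing size, and for all admissible values on its sides, compute the least sum of the terms assigned to the unit squares inside it. For a unit square this is a direct evaluation. For a larger square, minimize over all compatible admissible values on the sides of its four subsquares.

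Keep the best shift for each rectangle, and combine the resulting images as in Lemma 3.

---

For a given shift, the recursion minimizes $M$ exactly over the images that are admissible on all dyadic sides. For one of the shifts, $\hat u$ is such an image. Replacing $\varepsilon$ by a constant multiple, we obtain our last theorem.

**Theorem 3** *Let $d=2$ and $\varepsilon\in(0,1/2]$. For all rational $g$ and all rational $\alpha,\lambda>0$, one can compute deterministically an image $u$ with*

$$M(u)\le(1+\varepsilon)\min M.$$

*The running time is $(n/\varepsilon)^{O(1/\varepsilon^2)}$ times a polynomial in the bit length of the input.*

## 6 Applications

### 6.1 Segmentation with Unknown Mean Values

In the piecewise constant Mumford-Shah problem [11, (81)], one has $f_l=\frac\lambda2|g-c_l|^2$ for a pixelwise constant image $g$, and the values $c_l$ are also unknown. They can be found by the sampling argument of [14].

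Let $t=\lceil1/\varepsilon\rceil$, and let $c_l$ be the mean of $g$ at $t$ independent uniform points of the $l$-th optimal region. The expected data term of this region is $1+1/t$ times its minimum. It therefore suffices to run Algorithm 1 for the $n^{kt}$ choices in which each $c_l$ is a mean of $t$ pixel values. For fixed $k$ and $\varepsilon$, this solves the complete problem within a factor $(1+\varepsilon)^2$ in polynomial time, in both models and for $d=2,3$.

### 6.2 Stereo and Motion Estimation

In the discrete model, suppose that two neighbours with equal labels cost nothing, and that different labels $l,l'$ across an edge $e$ cost $\theta_e(l,l')\in[1,\kappa]$. Use these costs inside the boxes of level $0$, and multiply all mismatch terms in (13) and (14) by $\kappa$.

The induction for (17) is unchanged. The excess cost in (18) becomes $C\kappa\eta P(v;\Omega)$, and $P(v;\Omega)$ is at most the weighted interface energy. We obtain the factor $1+\varepsilon$ with $k^{C(\kappa/\varepsilon)^{20}}n$ operations.

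This covers contrast-dependent weights of bounded ratio. It also covers stereo and motion estimation over a fixed finite set of displacements, with any non-negative matching cost and without linearizing that cost.

## 7 Discussion

In dimensions two and three, for a fixed number of labels and a fixed relative error, the minimal partition problem has a convex representation with a bounded number of variables per pixel. The paired calibration relaxation can lose a factor arbitrarily close to $2$ as the number of labels grows. In the plane, the discrete Mumford-Shah functional can also be minimized to any fixed relative accuracy in polynomial time.

Our algorithms are not practical, and several questions remain: (a) whether a few of the constraints (15), generated adaptively, can strengthen the usual relaxations at a moderate cost; (b) whether Theorem 1 holds for $d\ge4$, or in the plane for weights of unbounded ratio; (c) whether Theorem 3 extends to three dimensions or to the continuous functional.
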